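# The Iteration Complexity for Variance Exploding Diffusion Models with Coarse Scores: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variance exploding (VE) diffusion models with bounded data, $L^2$ score error $\epsilon$, and a budget of $K$ score evaluations. For $\sqrt d\lesssim K\lesssim d$, the best known KL guarantees are $\epsilon^2+d/K$ and $\epsilon^2d/K$, up to logarithms. The second is optimal while it is below a small constant. We show that beyond this point the error grows only as its square root. Up to an arbitrarily small power of the dimension and the noise range, our sampler has KL error
$$1+\epsilon^2+\epsilon\sqrt{d/K}+d^3/K^5 ,$$
with no smoothness assumption on the data or the score estimate. We also prove that every sampler incurs $\Omega(\epsilon^2+\epsilon\sqrt{d/(K\log K)})-1$. For constant score error, this determines the optimal exponent for every budget between $d^{5/9}$ and $d$.

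## 1 Introduction

A VE diffusion model perturbs data $X\sim q_0$ on $\mathbb R^d$ into $X+\sigma Z$, where $Z\sim\mathcal N(0,I)$. It generates samples by reversing the perturbation from a large noise level $\sigma_T$ to an early stopping level $\sigma_\delta$, using an estimated score (Song et al., 2021; Karras et al., 2022). The iteration complexity is the number $K$ of score evaluations.

Let $q_\delta$ be the law at level $\sigma_\delta$ and $p$ the output law. Under bounded support and score error $\epsilon$, Yang, Jiang and Li (2025, Theorem 1) prove for the discretized reverse SDE that
$$\mathrm{KL}(q_\delta\|p)\lesssim \bar D^2/\sigma_T^2+d^2(T/\delta)^{1/a}/K+\epsilon^2\log(T/\delta). \tag{1}$$
Here $a$ is the exponent of the EDM stepsize and $\bar D$ measures the size of the data. Sharper analyses reduce the middle term to about $d/K$.

Wang and Zhang (2026) instead reduce the noise injected by the sampler. They obtain KL error about $\epsilon^2d/K$ for $\sqrt d\lesssim K\lesssim d$, and prove that this is optimal for KL targets at most $0.01$.

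Such targets require $\epsilon\ll1$. Since $\epsilon^2$ is summed over all $d$ coordinates, this is a strong demand on a network. When $\epsilon$ is large, no sampler can guarantee a small KL error, and the goal is to lose as few nats of log-likelihood as possible. This leads to our question:

*What is the best KL error achievable with $K$ score evaluations once $\epsilon^2d/K$ exceeds one?*

### 1.1 Our Contributions

**The upper bound: a smaller discretization term.** Under the assumptions of (1), Theorem 1 replaces the middle term by $\min\{d/K,\ 1+\epsilon\sqrt{d/K}+d^3/K^5\}$, up to an arbitrarily small power of $d\sigma_T/\sigma_\delta$. For $\epsilon=1$ and $K=d^{2/3}$, the best earlier KL bound is $d^{1/3}$ and ours is $d^{1/6}$.

**The lower bound: the square root is necessary.** Theorem 2 shows that no sampler avoids the term $\epsilon\sqrt{d/K}$, up to a factor $\sqrt{\log K}$ and an additive constant.

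| Reference | KL error | Budget |
|---|---|---|
| Yang, Jiang and Li (2025) | $\epsilon^2+d^2(T/\delta)^{1/a}/K$ | |
| Benton et al. (2024) | $\epsilon^2+d/K$ | |
| Jain and Zhang (2026) | $\epsilon^2+d^2/K^2$ | $K\gtrsim d$ |
| Chen et al. (2026) | $\epsilon^2$ | $K\gtrsim d$ |
| Wang and Zhang (2026) | $\epsilon^2d/K$ | $\sqrt d\lesssim K\lesssim d$ |
| **Theorem 1** | $1+\epsilon^2+\epsilon\sqrt{d/K}+d^3/K^5$ | |
| **Theorem 2** (lower bound) | $\epsilon^2+\epsilon\sqrt{d/K}-1$ | |

Table 1: KL error after $K$ evaluations. We omit logarithms, initialization errors, inverse-polynomial remainders, and the small power in Theorem 1.

## 2 Related Work

**Theoretical analysis for reverse SDE.** Chen et al. (2023) give polynomial guarantees under $L^2$ score error. Benton et al. (2024) obtain linear dependence on $d$, and Wang, He and Tao (2024) analyze VE models with the EDM stepsize. Jain and Zhang (2026) and Chen et al. (2026) improve the dependence on accuracy once $K\gtrsim d$.

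**Sublinear complexity and lower bounds.** Xun and Price (2026) show that nearly $\sqrt d$ evaluations are necessary. Wang and Zhang (2026) and the preprint *Settling the query complexity of diffusion model sampling* (2026) attain this order. They also determine the trade-off with score error when the sampling error is small.

Wang and Zhang's work is the closest to ours, and we use several of its ideas:

- a reverse SDE with reduced noise;
- splitting time intervals after testing the posterior covariance;
- correcting a Gaussian step by a heat kernel expansion;
- applying Itô's formula in both time directions;
- a hard instance that contains codebooks of many sizes.

Their sampler needs about $\eta d$ steps at noise intensity $\eta$. We show how to take far fewer, and bound the resulting loss. Their score assumption is averaged over noise levels. Ours is imposed at each level, as in (1).

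## 3 Variance Exploding Diffusion Models

Put $t=-\log\sigma$, so that $t$ runs from $t_0=-\log\sigma_T$ to $t_1=-\log\sigma_\delta$. This covers both common VE schedules, which differ by a time change. Let $\mu_t$ be the law of $e^tX+Z$, and let $\pi_{t,u}$ be the posterior of $X$ given $e^tX+Z=u$. Define
$$m(t,u)=\mathbb E_{\pi_{t,u}}[x],\qquad b=e^tm=u+\nabla\log\mu_t,\qquad H=\nabla b=e^{2t}\,\mathrm{Cov}_{\pi_{t,u}}(x)\succeq0 .$$
A score estimate $s_\sigma$ gives $\hat b(t,u)=u+\sigma s_\sigma(\sigma u)$ and $\hat m=e^{-t}\hat b$.

**The reverse processes.** For every $\eta\in[0,1]$, the process
$$\mathrm dU_t=\big[(1+\eta)b(t,U_t)-\eta U_t\big]\mathrm dt+\sqrt{2\eta}\,\mathrm dB_t,\qquad U_{t_0}\sim\mu_{t_0}, \tag{2}$$
has marginals $\mu_t$. Hence $\sigma_\delta U_{t_1}\sim q_\delta$. The case $\eta=1$ is the usual reverse SDE. The case $\eta=0$ is the probability flow ODE (PFODE), whose flow from time $r$ to time $s$ we denote by $\Phi_{r,s}$. Since $H\succeq0$, the map $\Phi_{r,s}$ is 1-Lipschitz for $s\le r$.

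**Notations.** We write $L=\log(\sigma_T/\sigma_\delta)$ and $n=d\sigma_T/\sigma_\delta$. Norms of matrices and tensors are Frobenius norms.

## 4 Guarantee for Reverse SDE

**Assumption 1.** $q_0$ is supported on a compact set that contains $0$ and has diameter at most $R$.

**Assumption 2.** The estimate $s_\sigma(y)$ is jointly measurable, and for each $\sigma\in[\sigma_\delta,\sigma_T]$ its mean squared error under the law of $X+\sigma Z$ is at most $\epsilon^2/\sigma^2$. Equivalently, $\mathbb E_{\mu_t}\|\hat b-b\|^2\le\epsilon^2$.

These are the two assumptions behind (1).

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\sigma_T\ge\max\{R,e\sigma_\delta\}$. For every $\gamma\in(0,1)$ and every integer $K\ge L$, there is a sampler that makes at most $K$ score evaluations on every run and satisfies*
$$\mathrm{KL}(q_\delta\|p)\le C_\gamma\left[\frac{R^2}{\sigma_T^2}+n^\gamma\min\Big\{\frac dK,\ 1+\epsilon\sqrt{\frac dK}+\frac{d^3}{K^5}\Big\}+\epsilon^2L\right].$$
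*The constant $C_\gamma$ depends only on $\gamma$.*

Solving for $K$, and using $W_2^2(q_\delta,q_0)\le d\sigma_\delta^2$, gives the iteration complexity.

**Corollary 1.** *In the setting of Theorem 1, let $\sigma_\delta^2=\epsilon_{W_2}^2/d$ and $\epsilon_{\rm KL}\ge\max\{1,\epsilon\}$. With*
$$K=\left\lceil L+\frac{d\epsilon^2}{\epsilon_{\rm KL}^4}+\Big(\frac{d^3}{\epsilon_{\rm KL}^2}\Big)^{1/5}\right\rceil ,$$
*we have $\mathrm{KL}(q_\delta\|p)\le C_\gamma n^\gamma\epsilon_{\rm KL}^2$ and $W_2(q_\delta,q_0)\le\epsilon_{W_2}$.*

The earlier bounds require about $\min\{d/\epsilon_{\rm KL}^2,\ \sqrt d+d\epsilon^2/\epsilon_{\rm KL}^2\}$ evaluations. For $\epsilon=1$ and $\epsilon_{\rm KL}^2=d^{1/5}$, the count falls from $d^{4/5}$ to $d^{3/5}$. Theorem 2 shows that the exponent $3/5$ is optimal.

**Remark 1.** Theorem 1 gives nothing new for KL targets below one. As in (1), the budget holds on every run. This matters: with a bound only on the expected cost, one could run an expensive sampler with small probability and lose only a logarithm in KL.

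### 4.1 The Algorithm

Set
$$A=n^{\gamma/30},\qquad \ell=\lceil\log^2n\rceil,\qquad \eta=\max\Big\{\frac Kd,\ \epsilon\sqrt{\frac Kd},\ \frac{A^{20}d^2}{K^4}\Big\}. \tag{3}$$

**The basic sampler.** This is DDPM with exponential stepsize. Put $\tau_k=\sigma_T^{-2}e^{2kL/K}$ and $\Delta_k=\tau_{k+1}-\tau_k$. Start from $y_0\sim\mathcal N(0,\tau_0I)$ and iterate
$$y_{k+1}=y_k+\Delta_k\,\hat m\big(\tfrac12\log\tau_k,\ y_k/\sqrt{\tau_k}\big)+\sqrt{\Delta_k}\,\xi_k ,$$
with independent standard Gaussians $\xi_k$. Output $y_K/\tau_K$.

We use this sampler alone if $\eta\ge1$, or if $n$ is below a constant depending on $\gamma$. From now on, assume neither holds.

**Intervals.** Let $h_0=A^3/K$. Let $h_{\min}$ be the largest number $2^{-j}h_0$ that is at most $n^{-4}$. A *scale* is a number $h=2^{-j}h_0\in[h_{\min},h_0]$, and we put $\Theta_h=1/(Ah)$.

Draw $\omega$ uniformly from $[h_0,2h_0]$. The intervals of scale $h$ are $[t_0+\omega+kh,\ t_0+\omega+(k+1)h]$ for $k\ge0$, truncated at $t_1$. Those starting at or after $t_1$ are discarded.

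**The test.** The test of scale $h$ at $(t,u)$ puts $s=\eta h/\ell$ and noises the state $\ell$ times:
$$u^0=u,\qquad u^i=e^{-s}u^{i-1}+\sqrt{1-e^{-2s}}\,\xi_i .$$
It raises an alarm if, for some $1\le i\le\ell$,
$$e^t\,\|\hat m(t-is,u^i)-\hat m(t-(i-1)s,u^{i-1})\|>\Theta_h\sqrt s/4 .$$
An interval of scale $h$ *passes* if no test of scale $h'\le h$ at its left endpoint raises an alarm.

**Crossing an interval.** Divide it into steps at offsets $s_0=0$, $s_1=h_{\min}/2$ and $s_{i+1}=(1+1/A)s_i$, truncating the last step. Evaluate $\hat b$ at each of these nodes.

On steps ending at offset at most $h_{\min}$, let the predictor be $\hat P=0$. On later steps, let $\hat P(r)$ be the polynomial in $e^r$ that interpolates the last $p_\gamma+1$ node values. The constant $p_\gamma$ comes from Lemma 3.

On a step of length $\Delta$, let $\tilde b(r,u)$ be the projection of $\hat b(r,u)$ onto the ball with center $\hat P(r)$ and radius $\sqrt{\eta/(A\Delta)}$. Simulate
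$$\mathrm dU_r=\big[(1+\eta)\tilde b(r,U_r)-\eta U_r\big]\mathrm dr+\sqrt{2\eta}\,\mathrm dB_r \tag{4}$$
over the step, using Lemma 6. This costs $O_\gamma(1)$ evaluations.

> **Algorithm 1. Reverse SDE with random refinement**
>
> 1. With probability $1/2$, run the basic sampler and stop.
> 2. Draw $\omega$. Start from $u\sim\mathcal N(0,I)$ at time $t_0+\omega$, with the list of intervals of scale $h_0$.
> 3. While an interval remains, visit the leftmost one.
>    - If its scale is $h_{\min}$, cross it.
>    - Otherwise test it. If it passes, cross it with probability $1-1/K$. In all other cases replace it by its two children.
> 4. Output $\sigma_\delta u$. If step 3 would need more than $K/A^2$ visits, stop and output $0$ instead.

A visit costs $O_\gamma((\ell+A)\log n)\le A^2$ evaluations, so the budget is respected.

### 4.2 Technical Challenge

**Proof Sketch.** At noise intensity $\eta$, score errors cost about $\epsilon^2/\eta$ in KL. When $K\ll\eta d$, the noise can carry the path into a region of large $H$ within one interval, and the test gives no warning. The algorithm still splits such an interval with probability $1/K$. Each surprise on the true path therefore costs only $O(\log K)$ nats.

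We prove that the expected number of surprises caused by the noise is about $\eta d/K$. The total error is then about
$$\epsilon^2/\eta+\eta d/K ,$$
whose minimum over $\eta$ is $2\epsilon\sqrt{d/K}$.

**Counting surprises.** Along the PFODE, $H$ cannot grow suddenly (Lemma 3), so only the noise matters. Its effect is governed by $\nabla H$. On the region $\|H\|\le\Theta$, the time-integrated mean square of $\nabla H$ is about $\Theta d$ (Lemma 1). We pull the process back along the PFODE, which removes the transport term and does not enlarge gradients. About $\eta\cdot\Theta d/\Theta^2$ intervals then contain a crossing from $\Theta$ to $2\Theta$. At $\Theta\approx K$ this is $\eta d/K$.

## 5 Lower Bound

**Theorem 2.** *Fix $\sigma_\delta\in(0,1/2]$. Let $\sigma_T>\sigma_\delta$, $K\ge2$ and $0<\epsilon^2\le d$. Consider any randomized sampler that makes at most $K$ adaptive evaluations at levels in $[\sigma_\delta,\sigma_T]$. There are a law $q_0$ on $[-1,1]^d$ and a score estimate satisfying Assumption 2 for which*
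$$\mathrm{KL}(q_\delta\|p)\ge c\left(\epsilon^2+\epsilon\sqrt{\frac d{K\log K}}\right)-1 .$$
*The constant $c>0$ depends only on $\sigma_\delta$.*

The hard target consists of about $\epsilon\sqrt{d/K}$ independent blocks. Each block hides a component that the sampler rarely finds, and costs a constant number of nats.

For this class, take $\sigma_T=2\sqrt d$, $K\le d$ and $\epsilon\ge d^{5/2}/K^{9/2}$. The two theorems then show that one plus the minimax KL error is
$$d^{\pm o(1)}\big(1+\epsilon^2+\epsilon\sqrt{d/K}\big).$$

## 6 Conclusion

The optimal error of a VE diffusion sampler is linear in $\epsilon^2d/K$ only while this quantity is small. Beyond that point, the part of the error due to the budget follows a square-root law.

Our bounds do not match when $d^3/K^5$ dominates. That term enters only through the pathwise estimate in Lemma 2, and we do not know whether it can be removed. Replacing $n^\gamma$ by logarithms is also open. The constants are large, and we make no claim of practical speed.

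# Appendix

## A Notation

In Appendices B–D, constants $c,C$ may depend on $\gamma$, and $n$ is large unless stated otherwise. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Thus $e^{-c\ell}$ is negligible, and $A$ exceeds every fixed power of $\ell$. Facts F1–F4 are collected in Appendix F.

Assumption 1 and $\sigma_T\ge R$ give
$$\|b\|\le n,\qquad e^t\|x-m\|\le n,\qquad \|H\|\le\operatorname{tr}H\le n^2 .$$
We put $z=u-e^tx$ and $\zeta=z-\mathbb E_\pi z=b-e^tx$, so that $H=\mathbb E_\pi\zeta\zeta^\top$. The space-time generator of (2) is $\mathcal D+\eta\mathcal L$, where
$$\mathcal D=\partial_t+b\cdot\nabla,\qquad \mathcal L=\nabla\cdot\nabla+\nabla\log\mu_t\cdot\nabla .$$

Along the PFODE, $\dot z=\zeta$. The posterior weight of $x$ is proportional to $e^{-\|z\|^2/2}$, so
$$G(x):=\mathcal D\log\frac{\mathrm d\pi}{\mathrm dq_0}(x)=\operatorname{tr}H-\langle z,\zeta\rangle . \tag{5}$$

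When $\eta<1$ in (3), we put $\mathcal E=\eta d/K$. Then
$$A^5\sqrt d\le K\le d,\qquad \eta\ge1/n,\qquad A\sqrt d\le\Theta_h\le2n^4,\qquad \max\{1,\epsilon^2/\eta\}\le\mathcal E . \tag{6}$$
Let $t_I$ be the left endpoint of an interval $I$. For every $f\ge0$, the random offset gives
$$\mathbb E_\omega\sum_{I\text{ of scale }h}f(t_I)\le h^{-1}\int_{t_0+h_0}^{t_1}f . \tag{7}$$

## B The Posterior Covariance and the PFODE

Define $\psi_\theta(t)=\mathbb E_{\mu_t}\big[\|\nabla H\|^2\mathbf 1\{\|H\|\le\theta\}\big]$.

**Lemma 1.** *We have $\int_{t_0}^{t_1}\mathbb E_{\mu_t}\|H\|^2\mathrm dt\le2dL$, and $\int_{t_0}^{t_1}\psi_\theta\le C\theta dL$ for every $\theta>0$.*

*Proof.* Take the trace and expectation in F1. Since $\mathbb E\operatorname{tr}H\le\mathbb E\|Z\|^2=d$ and $L\ge1$, the first claim follows.

For the second, let
$$\varphi(H)=\theta\operatorname{tr}H-\theta^2\log\det(I+H/\theta),\qquad N=(I+H/\theta)^{-1}.$$
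Then $0\le\varphi\le\theta\operatorname{tr}H$. The gradient $\varphi'=\theta(I-N)$ lies between $0$ and $\theta I$. The Hessian is $\varphi''[E,E]=\|N^{1/2}EN^{1/2}\|^2$, which is at least $\|E\|^2/4$ when $\|H\|\le\theta$. Itô's formula and F1 give
$$\frac{\mathrm d}{\mathrm dt}\mathbb E\varphi(H)\ge-2\theta\,\mathbb E\|H\|^2+\psi_\theta/4 .$$
Integrate and apply the first claim. ∎

**Lemma 2.** *Let $1/n\le\eta\le1$, and put $\mathcal I=\int_{t_0}^{t_1}\|H(t,U_t)\|^2\mathrm dt$ for the process (2). Outside an event of negligible probability, $\mathcal I\le C\ell^3d/\sqrt\eta$.*

*Proof.* Put $S=\operatorname{tr}H$, $V=\operatorname{Var}_\pi\|\zeta\|^2$ and $W=\operatorname{Var}_\pi\|z\|^2$. Up to a term independent of $x$, we have $G=-(\|z\|^2+\|\zeta\|^2)/2$. Since $\mathcal DS=2S+\mathbb E_\pi[\|\zeta\|^2G]$, Cauchy–Schwarz gives
$$|\mathcal DS-2S+V/2|\le(V+W)/4 . \tag{8}$$
Also $\nabla S=-\mathbb E_\pi[\zeta\|\zeta\|^2]$, so $\|\nabla S\|^2\le SV$.

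All integrals below are along $U$. Put $\mathcal V=\int V$. By F4, outside a negligible event,
$$\int S\le\ell dL+1,\qquad\int W\le\ell^2dL+1,\qquad\int SV\le\ell d\,\mathcal V+1,$$
and $S\le\ell d$ at both endpoints. By F3, the two martingales of F2 for $f=S$ are then at most $C\ell\sqrt{\eta d(\mathcal V+1)}$, outside a further negligible event. Hence
$$\Big|\int\mathcal DS\Big|\le\ell d+C\ell\sqrt{d(\mathcal V+1)},\qquad\Big|\int\mathcal LS\Big|\le C\ell\sqrt{d(\mathcal V+1)/\eta}.$$

Integrating (8) gives $\mathcal V\le C\ell^3d+C\ell\sqrt{d(\mathcal V+1)}$, so $\mathcal V\le C\ell^3d$. Finally, F1 gives $2\|H\|^2=2S-\mathcal DS-\mathcal LS$. Integrate this identity. ∎

**Lemma 3.** *There is a constant $p_\gamma$ with the following property. Let $I=[t,t']$ have scale $h$, and put $\Theta=\Theta_h$. There is a set $\mathcal B$ of negligible $\mu_t$-measure such that, whenever $u\notin\mathcal B$ and $\|H(t,u)\|\le2\Theta$, the path $u_r=\Phi_{t,r}(u)$ satisfies:*

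*(a) $\|H(r,u_r)\|\le5\Theta$ for all $r\in I$.*

*(b) For each $s\in(0,t'-t]$, the function $b(r,u_r)$ is within $1/n$ of a polynomial in $e^r$ of degree at most $p_\gamma$, uniformly on $\{r\in I:|r-t-s|\le sA^{-1/2}\}$.*

*Proof.* **Posterior weights grow slowly.** We use a Gaussian change of variables, in the spirit of Ramer (1974). For fixed $x$, the map $z\mapsto z+\zeta/\Theta$ has symmetric Jacobian $I+H/\Theta\succeq I$, so it is injective. Also
$$\log\det(I+H/\Theta)\ge\operatorname{tr}H/\Theta-\|H\|^2/(2\Theta^2).$$
Changing variables in the Gaussian integral and using (5) gives, at every fixed time,
$$\mathbb E\exp\Big(\frac G\Theta-\frac{\|H\|^2+\|\zeta\|^2}{2\Theta^2}\Big)\le1 .$$
By F4 and $\Theta\ge\sqrt d$, the event $\{G>4\ell\Theta,\ \|H\|\le10\Theta\}$ has negligible probability. Moreover, $G$ has polynomially bounded moments.

Write $\pi_r=\pi_{r,u_r}$. The flow preserves the marginals, so
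$$\int_I\mathbf 1\{\|H(r,u_r)\|\le10\Theta\}\ \mathbb E_{\pi_r}(G-4\ell\Theta)_+\,\mathrm dr$$
has negligible mean over $u\sim\mu_t$. Let $\mathcal B$ be the set where it exceeds $n^{-20}$.

Fix $u\notin\mathcal B$ with $\|H(t,u)\|\le2\Theta$. We have $\partial_r\pi_r=G\pi_r$ and $4\ell\Theta h\le\log2$. Until $\|H\|$ first reaches $10\Theta$, Grönwall's inequality therefore gives
$$\pi_{r'}\le2\pi_r+\nu_{r,r'}\qquad(r\le r'), \tag{9}$$
where $\nu_{r,r'}$ is a positive measure of mass at most $2n^{-20}$. Taking second moments about $m(t,u)$ yields
$$\|H(r',u_{r'})\|\le4e^{2h}\Theta+2n^{-18}\le5\Theta .$$
So the level $10\Theta$ is never reached. This proves (a), and (9) holds throughout $I$.

**Polynomial approximation.** Write $v=e^r$ and $m_r=m(r,u_r)$, so that $\mathrm du_r/\mathrm dv=m_r$. Put
$$j_*=\lceil240/\gamma\rceil,\quad D=A^{1/(2j_*)},\quad l_j=sD^{-j},\quad J_j=\{r\in I:|r-t-s|\le l_j\}.$$
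We claim that for each $j\le j_*$ there is a polynomial $P_j$, of degree bounded in terms of $\gamma$, with
$$v\|m_r-P_j(v)\|\le\varepsilon_j:=C_0\sqrt\Theta\,A^{-j/2}\quad\text{on }J_j . \tag{10}$$
Since $\varepsilon_{j_*}\le1/n$, the case $j=j_*$ gives (b). For $j=0$ take $P_0=m_t$ and use (9) with Cauchy–Schwarz.

Assume (10) for some $j<j_*$. Let $r_0=t+s-l_{j+1}$, $v_0=e^{r_0}$ and $\pi=\pi_{r_0}$. Put $\tilde u(v)=u_{r_0}+\int_{v_0}^vP_j$. Then $\|u_r-\tilde u(v)\|\le h\varepsilon_j$ on $J_j$. The density $f_r=\mathrm d\pi_r/\mathrm d\pi$ satisfies
$$\log f_r(x)=Q_x(v)+e_x(r)-c(r),$$
where $c(r)$ does not depend on $x$ and
$$Q_x(v)=\langle v\tilde u(v)-v_0u_{r_0},x\rangle-\tfrac12(v^2-v_0^2)\|x\|^2,\qquad e_x(r)=v\langle u_r-\tilde u(v),x-m_{r_0}\rangle .$$
By (a), $\|e(r)\|_{L^2(\pi)}\le\kappa:=CA^{-1-j/2}$. Note that $\kappa\ge n^{-6}$.

Let $k$ bound the degree of $Q_x$. Choose $k+1$ nodes $r_i$ in $[t+s-l_j,\ r_0]$, equally spaced in $v$. At each node:

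- $\pi(f_{r_i}>n^{20})\le n^{-20}$, by Markov's inequality;
- $\pi(f_{r_i}<1/4)\le4n^{-20}$, by (9);
- $\pi(|e(r_i)|>1)\le\kappa^2$.

Let $\mathcal X$ be the set that avoids all these events. Then $\pi(\mathcal X^c)\le C\kappa^2$.

Fix $x'\in\mathcal X$ and replace each $Q_x$ by $Q_x-Q_{x'}$. This changes only $c(r)$. For $x\in\mathcal X$ we now have $|Q_x|\le C\log n$ at the nodes. The Lagrange formula bounds $|\mathrm dQ_x/\mathrm dr|$ by $C\log n/l_j$ on $J_j$. Since $Q_x(v_0)=0$, we get $|Q_x|\le D^{-1/2}$ on $J_{j+1}$.

For $r\in J_{j+1}$ put
$$g_r=\frac{\mathbf 1_{\mathcal X}\,e^{Q_x(v)}}{\mathbb E_\pi[\mathbf 1_{\mathcal X}\,e^{Q_x(v)}]}\le2,\qquad\bar f_r=\min\{f_r,2\}.$$
On $\mathcal X$ we have $f_r=g_r\exp(e_x-c')$ for a constant $c'$. Jensen's inequality gives $c'\ge-2\kappa$.

For an upper bound on $c'$, note that $r\ge r_0$, so (9) gives $\mathbb E_\pi(f_r-\bar f_r)\le2n^{-20}$. The map $w\mapsto\min\{g_re^w,2\}$ is 2-Lipschitz. Thus
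$$1-2n^{-20}\le\mathbb E_\pi\bar f_r\le e^{-c'}+C\kappa ,$$
and $|c'|\le C\kappa$. The same Lipschitz bound now gives $\|\bar f_r-g_r\|_{L^2(\pi)}\le C\kappa$. By (a),
$$v\,\big\|\mathbb E_\pi[(f_r-g_r)(x-m_{r_0})]\big\|\le C\sqrt\Theta\,\kappa+2n^{-19}\le\varepsilon_{j+1}/2 .$$

Finally, $D^{-1/2}$ is a fixed negative power of $n$. Expanding the exponential and the reciprocal to a bounded order approximates $g_r(x)$ within $n^{-20}$, uniformly in $x$, by a polynomial $\tilde g_v(x)$ in $v$ of bounded degree. Then
$$P_{j+1}(v)=m_{r_0}+\mathbb E_\pi[\tilde g_v(x)(x-m_{r_0})]$$
satisfies (10). ∎

## C The Number of Refinements

Let $U$ follow (2). Independently draw $\omega$ and the Gaussian variables for all possible tests. Every interval then passes or fails along $U$, whether or not the algorithm would visit it. There are polynomially many intervals, so negligible probabilities may be summed over them.

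Put $H_I=\|H(t_I,U_{t_I})\|$. An interval of scale $h$ is *misjudged* if it passes with $H_I>\Theta_h$, or fails with $H_I\le\Theta_h/\ell$.

**Lemma 4.** *The expected number of misjudged intervals is at most $A^5\mathcal E$.*

*Proof.* Consider the test of scale $h'\le h$ at $t=t_I$, and put $\Theta=\Theta_{h'}$ and $s=\eta h'/\ell$. Read backwards, its states have the law of the process (2) with intensity $1$, sampled at spacing $s$ on $[t-\eta h',t]$. Embed them in such a process. By F1, the true increments of $e^tm$ are $\sqrt2\int e^{t-r}H\,\mathrm dB_r$.

We exclude two kinds of events. The first is that $e^t\|\hat m-m\|>\Theta\sqrt s/16$ at one of the test states. By Assumption 2, its probability is at most
$$C\ell\epsilon^2/(\Theta^2s)=C\ell^2A^2\epsilon^2h'/\eta . \tag{11}$$

The second is that, for some $\theta\in\{\Theta/\ell,\Theta/2,2\Theta\}$, the norm $\|H\|$ takes both a value at most $\theta$ and a value at least $2\theta$ in the window. Then $H$ changes by at least $\theta$ on a subinterval where $\|H\|\le2\theta$. Since $1\le\theta\le2/(Ah')$, the drift in F1 contributes at most $12\theta^2h'\le\theta/2$. Apply Doob's inequality to $\sqrt2\int\mathbf 1\{\|H\|\le2\theta\}\nabla H\cdot\mathrm dB$. For each $\theta$, this bounds the probability by
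$$C\theta^{-2}\int_{t-\eta h'}^t\psi_{2\theta}. \tag{12}$$

Suppose none of these events occurs, for any $h'\le h$.

If $H_I\le\Theta_h/\ell$, then $\|H\|\le2\Theta/\ell$ throughout each window. By F3, all true increments are at most $\Theta\sqrt s/8$, outside a negligible event. The interval then passes.

If $H_I>\Theta_h$, there is a scale $h'\le h$ with $\Theta<H_I\le2\Theta$, because $\Theta_{h_{\min}}\ge n^2$. In its window, $\|H\|\in[\Theta/2,4\Theta]$. Replace the integrand $H$ by a fixed matrix of norm $\Theta$ whenever it leaves this range. Each modified increment has conditional second moment at least $s\Theta^2/2$ and fourth moment at most $Cs^2\Theta^4$. By Paley–Zygmund, its norm exceeds $\Theta\sqrt s/2$ with conditional probability at least $c$. Hence an alarm is raised, outside an event of probability $(1-c)^\ell$.

It remains to sum over intervals and scales. The terms (11) total at most $\ell^CA^2\epsilon^2/\eta$. For fixed $h,h'$, equation (7) and Lemma 1 bound the sum of (12) by
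$$C\,\frac{\eta h'}h\cdot\frac{dL}{\theta}\le C\ell AL\,\eta h_0d .$$
There are $O(\log^2n)$ pairs of scales. The claim follows from $h_0=A^3/K$ and (6). ∎

Let $P(r)$ be the predictor of Section 4.1 built from the true values of $b$ along $U$. Let $\rho(r)=\sqrt{\eta/(A\Delta)}$ be the projection radius of the step containing $r$. An interval $I$ of scale $h$ is *good* if
$$\eta^{-1}\int_I\big(\|b(r,U_r)-P(r)\|-\rho(r)\big)_+^2\,\mathrm dr\le h . \tag{13}$$
On steps with zero predictor, $\rho\ge n\ge\|b\|$. In particular, every interval of scale $h_{\min}$ is good.

**Lemma 5.** *The expected number of intervals that are not good, but satisfy $H_I\le\Theta_h$ at their own scale $h$, is at most $A^5\mathcal E$.*

*Proof.* Fix $I=[t,t']$ and put $\Theta=\Theta_h$. Define the pulled-back process $V_r=\Phi_{r,t}(U_r)$. It has law $\mu_t$ for every $r\in I$.

Choose a smooth $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Set
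$$f(r,u)=\chi\big(\|H(t,\Phi_{r,t}(u))\|/\Theta\big).$$
Then $\mathcal Df=0$. Because $\Phi_{r,t}$ is 1-Lipschitz, $\mathbb E\|\nabla f(r,U_r)\|^2\le C\Theta^{-2}\psi_{2\Theta}(t)$. By F2 and Doob's inequality,
$$\Pr\Big(H_I\le\Theta,\ \sup_{r\in I}\|H(t,V_r)\|>2\Theta\Big)\le C\eta h\,\Theta^{-2}\psi_{2\Theta}(t).$$
By (7) and Lemma 1, these probabilities sum to at most
$$C\sum_h\eta dL/\Theta_h\le CLA^4\mathcal E .$$

Now work on the event that $\|H(t,V_r)\|\le2\Theta$ for all $r\in I$. The time that $V$ spends in the set $\mathcal B$ of Lemma 3 has negligible mean. Also, $V_{t'}\in\mathcal B$ has negligible probability.

Fix $s\in I$ and apply F2 on $[s,t']$ to $f(r,u)=b(s,\Phi_{r,s}(u))$. Again $\mathcal Df=0$, and
$$\|\nabla f(r,U_r)\|\le\|H(s,\Phi_{t,s}(V_r))\| .$$
This is at most $5\Theta$ when $V_r\notin\mathcal B$, and at most $n^2$ always. By F3, outside a negligible event,
$$\|b(s,U_s)-b(s,\Phi_{t,s}(V_{t'}))\|\le C\Theta\sqrt{\ell\eta h}. \tag{14}$$

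Consider a step that starts at offset $s_i$ and uses the polynomial predictor. The step and its interpolation nodes lie within $s_iA^{-1/2}$ of $t+s_i$. The nodes have comparable spacings, so the Lagrange coefficients are bounded on the step.

Apply Lemma 3(b) to $V_{t'}$, and apply (14) at the nodes and at a fixed time $r$ in the step. Outside a negligible event,
$$\|b(r,U_r)-P(r)\|\le C\big(\Theta\sqrt{\ell\eta h}+1/n\big)\le\sqrt{\eta/(Ah)}\le\rho(r).$$
The left side is always at most $Cn$. By Fubini's theorem, the left side of (13) has negligible expectation on our event. Markov's inequality completes the proof. ∎

## D The Proof of Theorem 1

### D.1 One Step

The next lemma uses the parametrix expansion (Bally and Kohatsu-Higa, 2015), as Wang and Zhang (2026) do. A sign flip replaces their rejection loop.

**Lemma 6.** *Given the initial state and predictor, let $k^\circ$ be the endpoint law of (4) over one step. With $O_\gamma(1)$ evaluations, one can sample a law $k$ with $\chi^2(k^\circ\|k)\le1/n$.*

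*Proof.* Multiply the state by $e^{\eta r}$, subtract the known integral of the predictor term, and rescale time and space. The equation becomes
$$\mathrm d\Xi=\beta(r,\Xi)\,\mathrm dr+\mathrm dW,\qquad \Xi_0=0,\quad r\in[0,1],$$
with $\beta$ measurable and $\|\beta\|\le\kappa:=CA^{-1/2}$. One value of $\beta$ costs one evaluation.

For $j\ge1$, draw $0<r_1<\dots<r_j<r_{j+1}=1$ with density $c_j^{-1}\prod_{i\le j}(r_{i+1}-r_i)^{-1/2}$. The normalizer is $c_j=\Gamma(1/2)^j/\Gamma(1+j/2)\le C$. Put
$$\xi_i=\frac{W_{r_{i+1}}-W_{r_i}}{\sqrt{r_{i+1}-r_i}},\qquad \Lambda_j=\prod_{i\le j}\langle\beta(r_i,W_{r_i}),\xi_i\rangle .$$
Successive conditioning gives $\|\Lambda_j\|_{L^2}\le\kappa^j$ and $\|\Lambda_j\|_{L^q}\le(C_q\kappa)^j$.

For the heat semigroup $\mathsf P$ and a smooth bounded $f$, Duhamel's formula reads
$$\mathbb Ef(\Xi_1)=\mathsf P_1f(0)+\int_0^1\mathbb E\big[\beta(r,\Xi_r)\cdot\nabla\mathsf P_{1-r}f(\Xi_r)\big]\mathrm dr .$$
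Iterate it, differentiating only the Gaussian kernels. The remainder of order $j$ is at most $c_j\kappa^j\|f\|_\infty$. So the density of $\Xi_1$ relative to $\mathcal N(0,I)$ is
$$1+\sum_{j\ge1}c_j\,\mathbb E[\Lambda_j\mid W_1].$$

Let $j_0=\lceil60/\gamma\rceil$. Draw $j$ uniformly from $\{1,\dots,j_0\}$, and then the times and Gaussian increments. Let $w$ be $j_0c_j\Lambda_j$ clipped to $[-1/2,1/2]$. With probability $(-w)_+$, replace $\xi_j$ by $-\xi_j$. Output the resulting endpoint.

Since $w$ is odd in $\xi_j$, the output has density $1+\mathbb E[w\mid W_1]\ge1/2$. The moment bounds show that clipping has a negligible effect in $L^2$. The two densities therefore differ by at most $C\kappa^{j_0+1}\le C/n$ in $L^2$. Thus $\chi^2\le C/n^2\le1/n$. ∎

### D.2 The Basic Sampler

**Lemma 7.** *For every $n$ and $K\ge L$, the output law $p_B$ of the basic sampler satisfies*
$$\mathrm{KL}(q_\delta\|p_B)\le R^2/(2\sigma_T^2)+C\epsilon^2L+CdL^2/K .$$
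*If $K\le d$ and $n$ is large, then $F=\log(q_\delta/p_B)$ also satisfies $\mathbb E_{q_\delta}(F-Ad/K)_+\le C(1+\epsilon^2L)$.*

*Proof.* The first bound is the argument of Benton et al. (2024). Interpolate the sampler by Brownian motion with frozen drift, and compare it with the process $y_\tau$ of F1. The log density of the true path law relative to the sampler's is $F_0+M+\langle M\rangle/2$.

The initial term has $\mathbb EF_0\le R^2/(2\sigma_T^2)$ by convexity of KL, and $\mathbb E(F_0)_+\le\mathbb EF_0+1$. The martingale $M$ has
$$\langle M\rangle=\sum_k\int_{\tau_k}^{\tau_{k+1}}\|m_\tau-\hat m_{\tau_k}\|^2\mathrm d\tau\le2\sum_k\Delta_k\|\hat m_{\tau_k}-m_{\tau_k}\|^2+\frac{CL}K\sum_k\sup\|N_k\|^2 ,$$
where $N_k=\sqrt{\tau_k}(m_\tau-m_{\tau_k})$ on step $k$.

The first sum has mean at most $C\epsilon^2L$. By F1, the $N_k$ are martingales with $\sum_k\langle N_k\rangle\le2\mathcal I$, at intensity $1$. Doob's inequality and Lemma 1 give the first claim.

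For the second, F3 and Lemma 2 bound the last term by $C\ell^4dL/K\le Ad/K$, outside a negligible event. That term is always polynomially bounded. By Jensen's inequality, $F$ is at most the conditional mean of $F_0+M+\langle M\rangle/2$ given the endpoint. Write
$$M+\langle M\rangle/2=(M-\langle M\rangle/2)+\langle M\rangle$$
and use $\mathbb E(M-\langle M\rangle/2)_+\le\mathbb Ee^{M-\langle M\rangle/2}\le1$. ∎

### D.3 Combining the Estimates

If $n$ is bounded, Lemma 7 proves the theorem after enlarging $C_\gamma$. If $\eta\ge1$, then
$$d/K\le\eta d/K\le A^{20}\big(1+\epsilon\sqrt{d/K}+d^3/K^5\big),$$
and Lemma 7 again suffices. Assume now that $\eta<1$ and $n$ is large.

**Reduction to exact steps.** Let $p^\circ$ be the output law of Algorithm 1 when (4) is solved exactly. There are at most $K\le n$ steps. Lemma 6, successive conditioning and data processing give $\int(p^\circ)^2/p\le e$. The Donsker–Varadhan inequality then gives
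$$\mathrm{KL}(q_\delta\|p)\le2\,\mathrm{KL}(q_\delta\|p^\circ)+1 . \tag{15}$$

**A partition chosen in hindsight.** We use the coding argument familiar from Barron and Cover (1991). Work in the probability space of Appendix C, and put $Y=\sigma_\delta U_{t_1}$.

For a partition $\Pi$ obtainable by splitting, let $w_\Pi$ be the product of the probabilities of its split and cross decisions, given the tests along $U$. Let
$$M_\Pi=\frac{1+\eta}{\sqrt{2\eta}}\int\langle b-\tilde b,\mathrm dB\rangle ,$$
where $\tilde b$ is computed along $U$ using $\Pi$. Let $F_0$ be the log density of $\mu_{t_0+\omega}$ relative to $\mathcal N(0,I)$, evaluated at $U_{t_0+\omega}$. Since $\sigma_T\ge R$, we have $\mathbb E(F_0)_+\le C$.

Apply Girsanov's theorem one step at a time. Given the past, the drift difference in a step is bounded. Ignoring the cap, the adaptive branch chooses $\Pi$ and follows the path $U$ with density
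$$w_\Pi\exp\big(-F_0-M_\Pi-\langle M_\Pi\rangle/2\big) \tag{16}$$
relative to the true law. Reversing the sign of the drift difference defines another such procedure, so
$$\mathbb E\sum_\Pi w_\Pi\exp\big(M_\Pi-\langle M_\Pi\rangle/2\big)\le1 . \tag{17}$$

Define $\Pi_*$ by splitting an interval of scale above $h_{\min}$ exactly when it fails or is not good. This choice may depend on the future of $U$. Let $\mathcal G$ be the event that $\Pi_*$ needs at most $K/A^2$ visits.

Let $N_1$ be the total number of intervals counted in Lemmas 4 and 5. Then $\mathbb EN_1\le2A^5\mathcal E$. Every interval that passes but is not good is counted by $N_1$. Hence, on $\mathcal G$,
$$-\log w_{\Pi_*}\le N_1\log K+2 .$$

Every interval of $\Pi_*$ is good. Projection onto a ball is 1-Lipschitz, so
$$\|\tilde b-b\|\le\|\hat b-b\|+\|\hat P-P\|+(\|b-P\|-\rho)_+ .$$
The term $\|\hat P-P\|$ is at most a constant times the sum of the score errors at the interpolation nodes. To bound the first two terms, sum them over *all* intervals of all scales. Their times are then independent of $U$, so Assumption 2 applies. Together with (13), this gives
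$$\mathbb E\langle M_{\Pi_*}\rangle\le CL+C\epsilon^2L\log n/\eta\le A\mathcal E .$$

Let $\Gamma$ be the positive part of the negative logarithm of (16) at $\Pi_*$, multiplied by $\mathbf 1_{\mathcal G}$. That negative logarithm equals
$$F_0+\big[M_{\Pi_*}-\langle M_{\Pi_*}\rangle/2+\log w_{\Pi_*}\big]+\langle M_{\Pi_*}\rangle-2\log w_{\Pi_*}.$$
By (17), the positive part of the bracket has mean at most one. Thus $\mathbb E\Gamma\le A^6\mathcal E$.

**The cap.** Let $N_2$ count the intervals with $H_I>\Theta_h/\ell$. Every split in $\Pi_*$ is counted by $N_1$ or $N_2$. There are at most $K/(4A^2)$ intervals of scale $h_0$, and each split adds at most two visits. So $\mathcal G$ holds whenever
$$N_1\le K/(8A^2)\quad\text{and}\quad N_2\le K/(4A^2).$$

Average over $\omega$ with the path fixed. By (7),
$$\mathbb E[N_2\mid U]\le\sum_h\frac{\ell^2\,\mathcal I}{h\Theta_h^2}\le\frac{2\ell^2A^5\,\mathcal I}K .$$
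By (3), $\sqrt\eta\ge A^{10}d/K^2$. On paths satisfying Lemma 2, Markov's inequality therefore gives
$$\Pr\big(N_2>K/(4A^2)\mid U\big)\le C\ell^5A^{-3}\le1/4 .$$

Put $g(Y)=\Pr(\mathcal G\mid Y)$. Then $1-g(Y)$ is at most $1/4$ plus the conditional probability that Lemma 2 fails or $N_1>K/(8A^2)$. Consequently
$$\Pr\big(g(Y)<1/2\big)\le CA^7\mathcal E/K . \tag{18}$$

**The final bound.** On $\{g\ge1/2\}$, keep only the term $\Pi_*$ of (16), on the event $\mathcal G$. Conditional Jensen's inequality gives
$$\log(q_\delta/p^\circ)(Y)\le\log4+2\,\mathbb E[\Gamma\mid Y].$$
On $\{g<1/2\}$, use $p^\circ\ge p_B/2$. Lemma 7 and (18) yield
$$\mathrm{KL}(q_\delta\|p^\circ)\le CA^6\mathcal E+C(1+\epsilon^2L)+\frac{Ad}K\cdot\frac{CA^7\mathcal E}K .$$
The last term is at most $C\mathcal E$, because $K^2\ge A^{10}d$. Finally,
$$\mathcal E\le\min\big\{d/K,\ A^{20}(1+\epsilon\sqrt{d/K}+d^3/K^5)\big\}$$
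and $A^{26}\le n^\gamma$. With (15), this proves Theorem 1. ∎

## E The Proof of Theorem 2

Constants in this section may depend on $\sigma_\delta$.

**The term $\epsilon^2$.** Let $q_0$ be a point mass whose first $\lfloor\epsilon^2\rfloor$ coordinates are $\pm\sigma_\delta$ and whose other coordinates vanish. The estimate $s_\sigma(y)=-y/\sigma^2$ satisfies Assumption 2 for every choice of signs. Averaged over uniform signs, the KL error is at least the mutual information between the signs and a sample of $q_\delta$. This equals $c\lfloor\epsilon^2\rfloor$ for an absolute $c>0$.

This proves the theorem when $\epsilon^2>d/K$. It remains to obtain the second term when $\epsilon^2\le d/K$.

**The target.** Put $k=\lfloor c_0\epsilon\sqrt{d/(K\log K)}\rfloor$ for a small constant $c_0$. We may assume $k\ge1$. Use $k$ independent blocks of dimension $\lambda=\lfloor d/k\rfloor\ge K/(4c_0)$. The remaining coordinates are zero and receive their exact score. Set
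$$J=\lfloor\lambda/16\rfloor,\qquad\beta=e^{-20}/(K+1),\qquad\theta=2/(J\beta).$$

Each block uses a version of the codebook construction of Xun and Price (2026) and Wang and Zhang (2026). Let $\nu$ be uniform on $\{\pm1\}^\lambda$. For $1\le j\le J$, draw a book of $2^j$ independent words from $\nu$. Give each of its words the weight $w_x=1/(J2^j)$. The block law is
$$\tfrac12\nu+\tfrac12\sum_xw_x\delta_x .$$

**The score estimate.** Fix $\sigma$, and let $\nu_\sigma=\nu*\mathcal N(0,\sigma^2I)$. Let $m_0(y)$ be the posterior mean under $\nu$, and let $Z_x(y)$ be the density of $\mathcal N(x,\sigma^2I)$ relative to $\nu_\sigma$. Call $y$ *heavy* if some word has $w_xZ_x(y)>\theta$. Since $\mathbb E_{x\sim\nu}Z_x(y)=1$, a fixed $y$ is heavy with probability at most
$$\mathbb E_{x\sim\nu}\sum_j2^j\,\mathbf 1\{2^j<Z_x/(J\theta)\}\le2/(J\theta)=\beta .$$

Put $\phi_x(y)=w_xZ_x\mathbf 1\{w_xZ_x\le\theta\}(x-m_0)$. The noisy block has density $\varrho=\frac12+\frac12\sum_xw_xZ_x\ge\frac12$ relative to $\nu_\sigma$. Its posterior mean is
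$$m_0+\frac1{2\varrho}\sum_xw_xZ_x(x-m_0).$$
Returning $m_0$ at all points that are not heavy therefore causes mean squared denoising error at most $\frac12\|\sum_x\phi_x\|^2$, with the norm of $L^2(\nu_\sigma)$.

By symmetry of the cube, $\|\phi_x\|$ depends only on the book containing $x$. Summing a geometric series gives
$$\sum_x\|\phi_x\|^2\le\frac{4\lambda}J\,\mathbb E_{\nu\otimes\nu_\sigma}\Big[Z\sum_j\frac Z{J2^j}\mathbf 1\Big\{\frac Z{J2^j}\le\theta\Big\}\Big]\le\frac{8\lambda\theta}J\le C\theta .$$

The mean of $\sum_x\phi_x(y)$ over the books is the covariance, under the posterior of $\nu$, between $x$ and
$$F(x)=J^{-1}\#\{j:Z_x\le\theta J2^j\}.$$
The function $F$ is within $1/J$ of a $(C/J)$-Lipschitz function of $\log Z_x$. The posterior variance of $\log Z_x$ is $\sum_ia_i^2\operatorname{sech}^2a_i\le\lambda$, where $a_i=y_i/\sigma^2$. The posterior covariance of $x$ is at most $I$. Hence this mean has squared norm at most $C/\lambda\le C\theta$.

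By the second part of F3, for each fixed $\sigma$,
$$\Big\|\sum_x\phi_x\Big\|^2\le C\theta\log K$$
with probability at least $1-\beta$. Call $\sigma$ *bad* for the block if this inequality fails.

In each block, the estimate returns the true score if $\sigma$ is bad or $y$ is heavy. Otherwise it returns the score of $\nu_\sigma$. For every realization of the books and every $\sigma$, the total denoising error is at most
$$Ck\theta\log K\le Ck^2K\log K/d\le\epsilon^2\sigma_\delta^2 ,$$
provided $c_0$ is small. Thus Assumption 2 holds.

**The sampler finds few blocks.** Say that a vector *matches* a block if its signs there are within Hamming distance $\lambda/10$ of a word. Let $\mathcal A$ be the event that at least $k/10$ blocks are matched.

Noise of level $\sigma_\delta\le1/2$ flips a sign with probability below $0.023$. By Markov's inequality, a sample of $q_\delta$ matches each block with probability at least $0.385$. It follows that $q_\delta(\mathcal A)\ge0.3$. By Hoeffding's inequality, a fixed vector matches a random block with probability at most $2^{J+1}e^{-0.32\lambda}\le\beta$.

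Fix the sampler's randomness. A query *hits* a block if it is heavy there or its level is bad. Treat the output as one more query, which hits the blocks it matches. When a block is first hit, reveal all its books.

Given the history, the blocks not yet hit are independent. Each is conditioned on an event of probability at least $1-2K\beta\ge1/2$. So the next query hits each with probability at most $4\beta$. The total number $N$ of hit blocks satisfies
$$\mathbb Ee^{10N}\le(1+4\beta e^{10})^{k(K+1)}\le e^{k/2}.$$
Hence $\Pr(N\ge k/10)\le e^{-k/2}$. Averaging over the sampler's randomness, some realization of the books has $p(\mathcal A)\le e^{-k/2}$. Data processing gives
$$\mathrm{KL}(q_\delta\|p)\ge0.15k-\log2 .$$
Taking the larger of the two lower bounds proves the theorem. ∎

## F Auxiliary Facts

**F1 (stochastic localization; Eldan, 2013).** For $\eta=1$, put $\tau=e^{2t}$ and $y_\tau=e^tU_t$. Then $\mathrm dy_\tau=m\,\mathrm d\tau+\mathrm dW_\tau$, and $y$ has the law of $\tau X$ plus an independent Brownian motion. In our coordinates, the evolution of the posterior mean and covariance is
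$$\mathrm dm=\sqrt2\,e^{-t}H\,\mathrm dB,\qquad\mathrm dH=2(H-H^2)\,\mathrm dt+\sqrt2\,\nabla H\cdot\mathrm dB .$$
In particular, $(\mathcal D+\mathcal L)H=2(H-H^2)$.

**F2 (forward and backward martingales; Lyons and Zheng, 1988).** The drift of (2) is smooth and Lipschitz. Its time reversal therefore has drift $-b+\eta\nabla\log\mu_t$ (Haussmann and Pardoux, 1986). For smooth $f$, Itô's formula in the two directions gives
$$f(r',U_{r'})-f(r,U_r)=\int_r^{r'}\mathcal Df+\frac{M-\bar M}2,\qquad\eta\int_r^{r'}\mathcal Lf=-\frac{M+\bar M}2 .$$
Here $M$ and $\bar M$ are the increments over $[r,r']$ of a forward and a backward martingale. Each has quadratic variation $2\eta\int_r^{r'}\|\nabla f\|^2$.

**F3 (dimension-free tails).** Let $M$ be a continuous vector martingale started at zero, with scalar quadratic variation $\langle M\rangle$. Then
$$\Pr(\sup\|M\|\ge x,\ \langle M\rangle\le v)\le2e^{-x^2/(2v)} .$$
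Indeed, $\cosh(a\|M\|)e^{-a^2\langle M\rangle/2}$ is a supermartingale by Itô's formula. If $\langle M\rangle$ is polynomially bounded, a union bound over dyadic $v$ gives $\sup\|M\|^2\le C\ell(\langle M\rangle+1/n)$ outside a negligible event.

For independent centered Hilbert-valued variables with $\|\xi_i\|\le c_i$, we also have (Pinelis, 1994)
$$\Pr\Big(\Big\|\sum_i\xi_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_ic_i^2}\Big).$$

**F4 (posterior moments).** At each fixed time, $z$ is standard Gaussian under the joint law of $(x,u)$. Conditional Jensen's inequality and the bound $\big\|\|z\|^2-d\big\|_{L^q}\le Cq\sqrt d$ show that, outside a negligible event,
$$\|\zeta\|^2\le4\ell d,\qquad\operatorname{tr}H\le\mathbb E_\pi\|z\|^2\le\ell d,\qquad\operatorname{Var}_\pi\|z\|^2\le\ell^2d .$$
By Cauchy–Schwarz and Fubini's theorem, the times at which these bounds fail contribute a negligible mean to the time integral of any quantity with polynomially bounded moments.
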